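\documentclass[twocolumn,aps,prb]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Det}{Det}

\begin{document}

\title{A variational principle for weakly non-unitary translation-invariant circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fixed Haar random unitary, alternating with a weak non-unitary field $h$, purifies mixed states exponentially slowly, and its eigenvalues fill a ring with a sharp edge. We ask what replaces this picture when the unitary is an arbitrary translation-invariant circuit of finite depth, in any dimension, and the field is a sum of commuting local terms. We send the number of sites $N$ to infinity first and prove two general theorems. At any $h$, the eigenvalue moduli have a thermodynamic limit when regularized by an exponentially small random matrix, and an entropy that stays extensive at late times forces exponentially many of them to the outer edge. As $h\to0$ outside a set of finite logarithmic measure, this limit is explicit. To leading order, the logarithm of the $e^{Ny}$-th largest modulus is $Nh$ times the greatest magnetization of an invariant state of the unitary circuit with entropy density at least $y$. The same variational problem gives the R\'enyi entropy densities at times of order $1/h$. A circuit keeps its full entropy density at all such times if and only if it has no invariant state of positive magnetization. Decay of correlations is not enough: a CNOT circuit whose local two-point functions vanish after finitely many steps loses its whole entropy density at $t\simeq(\ln2)/2h$. We do not prove that stable circuits purify exponentially slowly.
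\end{abstract}

\maketitle

\section{Introduction}

A unitary circuit never forgets its initial state, because orthogonal inputs give orthogonal outputs. A non-unitary field spoils this property. When the same step is repeated many times, some directions in Hilbert space are amplified over others, and a mixed state tends to become pure. Whether chaotic dynamics can protect a system against a weak field is therefore a question about the outer part of the spectrum of a single operator.

Wang, Altman and Garratt \cite{WAG} studied this question for $T=e^{h\sum_xZ_x}U$, with $U$ Haar random on all $N$ qubits. They found an exponentially long purification time and traced it to a ring of eigenvalues whose density is exponentially large up to its outer edge. The logarithm of the outer radius is $\frac N2\ln\cosh2h$, which is of second order in $h$. They asked what happens when $U$ has spatial structure, so that $T$ is the transfer matrix of a translation-invariant tensor network. They later reported numerical evidence for a similar ring, and for a purification transition, in one family of such networks \cite{WGA}.

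Here we treat every translation-invariant circuit of finite depth, with $N\to\infty$ taken first. Theorem~\ref{thm:spectrum} shows that the link from slow purification to a dense spectral edge holds for all of them, at any field, once the spectrum is regularized by an exponentially small perturbation. Theorem~\ref{thm:weak} computes the growth rates that govern this spectrum to first order in $h$, outside a sparse set of fields. They are determined by the invariant states of the infinite unitary circuit, and this gives an exact criterion for stability on the time scale $1/h$. A single invariant state with positive magnetization makes the logarithm of the outer radius linear in $h$ and removes a finite fraction of the entropy in a time independent of $N$. That state need not be associated with a conserved charge, and need not be preserved by the field.

The difficulty is that locality controls perturbation theory in $d$ dimensions only while $ht^{d+1}\ll1$. Purification needs times of order $1/h$, and the spectrum describes $t=\infty$. We bridge this gap with the maximum principle in the plane of complex $h$, using the fact that imaginary fields are unitary.

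Related ideas have appeared on physical grounds. Weakly open systems are often described by time-dependent generalized Gibbs ensembles built from conserved charges \cite{Lange,Marche}, and non-Hermitian terms can favor scarred states \cite{Omiya}. We assume nothing about charges, and Sec.~\ref{sec:cnot} shows that they would not suffice. The closest mathematical results concern damped waves. There, classical time averages confine the spectrum \cite{Lebeau,Sjostrand} and entropy bounds the number of eigenvalues from above \cite{Anantharaman}. Our upper bound is of that type, and our main contribution is the matching lower bound, in systems with no classical limit. The idea of comparing an ordered product with a sum by continuation to imaginary parameters comes from Sutter, Berta and Tomamichel \cite{SBT}. The potential theory follows Ahlfors, Heins and Hayman \cite{AH,Hayman}. For the bulk of a spectrum, regularization by noise is due to \'Sniady \cite{Sniady}, and a version of Yamamoto's theorem \cite{Yamamoto} in infinite dimensions to Haagerup and Schultz \cite{HS}. Purification depends on an exponentially small fraction of the spectrum, which those results do not resolve.

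Section~\ref{sec:model} defines the circuits and their growth rates. Section~\ref{sec:radial} relates these rates to eigenvalues and to late-time entropies. Section~\ref{sec:weak} proves the variational principle and the stability criterion, and Sec.~\ref{sec:examples} solves one example on each side of it. Section~\ref{sec:discussion} describes what remains open. The appendices contain the remaining proofs.

\section{Models and growth rates}\label{sec:model}

We place a $q$-level system on each of the $N=L^d$ sites of a torus, so that the Hilbert space has dimension $D=q^N$. A \emph{layer} is the product of all translates of a local unitary whose translates commute. The circuit $U$ is a product of finitely many layers, with gates independent of $L$. Brickwork circuits have this form when a unit cell is regarded as one site. Let $v$ be a traceless Hermitian local operator whose translates $v_x$ commute. One time step is
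\begin{equation}
T=e^{hV}U,\qquad V=\sum_xv_x ,
\end{equation}
and we call $V/N$ the magnetization. The field of Ref.~\cite{WAG} is $v=Z$. We take $h>0$, and write $z$ in place of $h$ when complex values are allowed.

Let $e^{\rho_1}\ge\dots\ge e^{\rho_D}$ be the moduli of the eigenvalues of $T$, and let $e^{\sigma_1(t)}\ge\dots\ge e^{\sigma_D(t)}$ be the singular values of $T^t$. The maximally mixed state evolves into $\Psi(t)\propto T^t(T^t)^\dagger$. If $S_n(t)$ is its R\'enyi entropy of order $n>0$, the entropy density is
\begin{equation}
s_n(t)=\limsup_{N\to\infty}S_n(t)/N .
\end{equation}

For a matrix $A$, let $M_k(A)$ be the mean of the logarithms of its $k$ largest singular values, and let $R_k(A)$ be the same mean for its eigenvalue moduli. Then $kM_k$ and $kR_k$ are the logarithms of the norm and of the spectral radius of the exterior power $\wedge^kA$. Hence
\begin{equation}\label{eq:horn}
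\begin{aligned}
M_k(AB)&\le M_k(A)+M_k(B),\\ R_k(A)&\le M_k(A^m)/m .
\end{aligned}
\end{equation}
Both are plurisubharmonic functions of $A$; for $R_k$ this is Vesentini's theorem \cite{Vesentini}.

We write $k\doteq e^{Ny}$ for any sequence of indices with $N^{-1}\ln k\to y$, always with $0\le y<\ln q$. The following is proved in Appendix~\ref{app:limit}.

\begin{proposition}\label{prop:limit}
For $z\in\mathbb C$, $t\ge1$ and $k\doteq e^{Ny}$, the limits
\begin{equation}
\ell_t(y;z)=\lim_{N\to\infty}\frac{\sigma_k(t)}{Nt}=\lim_{N\to\infty}\frac{M_k(T^t)}{Nt}
\end{equation}
exist and agree. The function $\ell_t$ is continuous and subharmonic in $z$. It extends to a continuous, concave, non-increasing function of $y\in[0,\ln q]$.
\end{proposition}

Since $|\det T|=1$, we have $0\le\ell_t\le\|v\|\,|\re z|$. By Eq.~\eqref{eq:horn}, $t\ell_t$ is subadditive in $t$, so the growth rates
\begin{equation}
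\ell(y;z)=\lim_{t\to\infty}\ell_t(y;z)=\inf_t\ell_t(y;z)
\end{equation}
exist, and the convergence is monotone along powers of two. In $y$, the function $\ell$ is concave and upper semicontinuous, hence continuous. We often omit the argument $h$.

Grouping the indices $k$ according to the value of $N^{-1}\ln k$ gives
\begin{equation}\label{eq:phi}
\begin{aligned}
\phi_n(t)&\equiv\lim_{N\to\infty}\frac1N\ln\sum_ke^{2n\sigma_k(t)}\\
&=\max_y\,[\,y+2nt\,\ell_t(y)\,].
\end{aligned}
\end{equation}
For $n\ne1$ we then have $s_n=(\phi_n-n\phi_1)/(1-n)$. Let $y_{n,t}$ be a maximizer in Eq.~\eqref{eq:phi}. Using it as a trial value in $\phi_1$ shows that
\begin{equation}\label{eq:trial}
s_n(t)\le y_{n,t}\qquad(0<n<1).
\end{equation}

\section{Radial eigenvalue density}\label{sec:radial}

Yamamoto's theorem says that $\sigma_k(t)/t\to\rho_k$ at fixed $N$. The rates $\ell$ are defined with the limits in the opposite order. Our first theorem shows that the order does not matter after an exponentially small perturbation.

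Let $G$ be uniformly distributed in the unit Hilbert--Schmidt ball of $D\times D$ complex matrices, with averages denoted by $\langle\cdots\rangle$. Let $e^{\tilde\rho_k}$ be the ordered eigenvalue moduli of $\tilde T=T+e^{-cN}G$. Define the \emph{edge entropy}
\begin{equation}
y_*(h)=\max\{y:\ \ell(y;h)=\ell(0;h)\}.
\end{equation}

\begin{theorem}\label{thm:spectrum}
Let $U$ and $v$ be as in Sec.~\ref{sec:model}, let $h>0$, and let $k\doteq e^{Ny}$.

(a) Without the perturbation, $\limsup_N\rho_k/N\le\ell(y)$.

(b) With it,
\begin{equation}
\lim_{c\to\infty}\limsup_{N\to\infty}\Big\langle\Big|\frac{\tilde\rho_k}{N}-\ell(y)\Big|\Big\rangle=0 .
\end{equation}

(c) For every $n>0$, $\limsup_{t\to\infty}s_n(t)\le y_*(h)$.
\end{theorem}

By (b), about $e^{Ny_*}$ of the $\tilde\rho_k$ lie within $o(N)$ of the largest one. By (c), this number is exponentially large whenever the entropy density stays positive at late times. In this sense every mixed phase of a translation-invariant circuit has a sharp spectral edge. The converse can fail at exceptional points: if $T$ is a tensor power of a single Jordan block, then $y_*=\ln q$, yet each site purifies.

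Part (a) follows from $\rho_k\le R_k(T)$ and Eq.~\eqref{eq:horn}. Part (b) is proved in Appendix~\ref{app:eig}, from a quantitative form of Yamamoto's theorem that holds for arbitrary matrices.

\begin{proof}[Proof of (c)]
Since $S_n$ is non-increasing in $n$, we may take $n<1$. Comparing with $y=0$ in Eq.~\eqref{eq:phi} gives $\ell_t(y_{n,t})\ge\ell(0)-(\ln q)/(2nt)$. If $y>y_*$, then $\ell_t(y)\to\ell(y)<\ell(0)$, so $y_{n,t}<y$ for large $t$. Now apply Eq.~\eqref{eq:trial}.
\end{proof}

\section{Weak non-unitarity}\label{sec:weak}

\subsection{Invariant states}

A state $\omega$ of the infinite lattice is \emph{invariant} if it is translation invariant and $\omega(UAU^\dagger)=\omega(A)$ for every local $A$. These states form a compact convex set $\mathcal I$. The von Neumann entropy density $s(\omega)$ is affine and upper semicontinuous on translation-invariant states \cite{BR}. It equals $\ln q$ only for the maximally mixed state, which always belongs to $\mathcal I$. Define
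\begin{align}
\mu(y)&=\max\{\omega(v):\ \omega\in\mathcal I,\ s(\omega)\ge y\},\label{eq:mu}\\
p(\beta)&=\max_{\omega\in\mathcal I}\,[\,s(\omega)+\beta\,\omega(v)\,].
\end{align}
The function $\mu$ is continuous, concave and non-increasing, with $\mu(\ln q)=0$. For $\beta\ge0$ we have $p(\beta)=\max_y[y+\beta\mu(y)]$.

The \emph{logarithmic measure} of a set $\mathcal E\subset(0,\infty)$ is $\int_{\mathcal E}dh/h$. A set of finite logarithmic measure fills a vanishing fraction of $(0,h)$ as $h\to0$.

\begin{theorem}\label{thm:weak}
For every $U$ and $v$ as in Sec.~\ref{sec:model} there is a set $\mathcal E\subset(0,1)$ of finite logarithmic measure such that
\begin{equation}\label{eq:main}
\sup_y\Big|\frac{\ell_t(y;h)}{h}-\mu(y)\Big|\to0
\end{equation}
as $t\to\infty$ and $h\to0$ with $h\notin\mathcal E$, at any relative speed. The same holds with $\ell$ in place of $\ell_t$. The upper bound $\ell_t/h\le\mu+o(1)$ needs no exceptional set.
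\end{theorem}

Together with Theorem~\ref{thm:spectrum}, this gives $\tilde\rho_k\approx Nh\,\mu(y)$ for $k\doteq e^{Ny}$.

\subsection{Linear response at infinite time}

At fixed $t$, the response to a weak field is governed by the time average
\begin{equation}
\bar V_t=\frac1t\sum_{j=0}^{t-1}U^jVU^{-j},
\end{equation}
whose eigenvalues we denote by $\kappa_1(t)\ge\dots\ge\kappa_D(t)$. Appendix~\ref{app:limit} proves the following.

\begin{proposition}\label{prop:slope}
For $k\doteq e^{Ny}$ the limit $\mu_t(y)=\lim_N\kappa_k(t)/N$ exists. For fixed $t$,
\begin{equation}
\ell_t(y;z)/\re z\to\mu_t(y)\qquad(z\to0,\ \re z>0),
\end{equation}
uniformly in $y$. Moreover $\mu_t\ge\mu$, and $\mu_t\to\mu$ uniformly as $t\to\infty$.
\end{proposition}

This proves Eq.~\eqref{eq:main} if $h\to0$ first. To exchange the limits we must rule out that the slope $\mu_t$ is confined to a range of fields that shrinks as $t$ grows. The next lemma does so, because its conclusion does not depend on how quickly the slope is approached.

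\begin{lemma}\label{lem:slope}
Let $u$ be continuous on the half-disc $\{|z|\le R,\ \re z\ge0\}$ and subharmonic inside it. Suppose that $u(z)\le b\re z$ there, and that $\liminf_{x\downarrow0}u(x)/x\ge b-\delta$ for some $\delta>0$. Then the set
\[
\{\,0<h<R/4:\ u(h)<(b-8\delta)h\,\}
\]
has logarithmic measure at most $1$.
\end{lemma}

\begin{proof}
Otherwise this open set contains a finite union $E$ of closed intervals of logarithmic measure $1$. Consider
\[
g(z)=\int_E\ln\Big|\frac{z+\xi}{z-\xi}\Big|\,d\xi .
\]
It is continuous, harmonic in the right half-plane away from $E$, and zero on the imaginary axis. As $x\downarrow0$, $g(x)/x\to2\int_Ed\xi/\xi=2$.

For real $x>0$, the integrand is at most $4x/\xi$ when $\xi\ge2x$, and its integral over $(0,2x)$ is $3x\ln3$. Thus $g(x)\le8x$. In general the integrand is at most $2\xi\re z/|z-\xi|^2$, so $g(z)\le\frac14\re z$ on the arc $|z|=R$.

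The function $u+\delta g-(b+\delta/4)\re z$ is therefore nonpositive on the imaginary axis, on the arc, and on $E$. It is subharmonic elsewhere in the half-disc, so it is nonpositive throughout. But its lower slope at $0$ along the real axis is at least $3\delta/4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Fix $\delta>0$. By Proposition~\ref{prop:slope} there are a power of two $m$ and a radius $R$ such that
\begin{equation}\label{eq:upper}
\ell_m(y;z)\le[\mu(y)+\delta]\re z
\end{equation}
for all $y$, on the half-disc of radius $R$. Subadditivity gives $\ell_t\le\ell_m+(m/t)\|v\|\re z$, which proves the upper bound.

Now fix $y<\ln q$, and let $t\ge m$ be a power of two. Then $\ell_t\le\ell_m$ also obeys Eq.~\eqref{eq:upper}, and its slope at the origin is $\mu_t(y)\ge\mu(y)$. Apply Lemma~\ref{lem:slope} with $b=\mu(y)+\delta$. The set of $h<R/4$ with $\ell_t(y;h)<[\mu(y)-7\delta]h$ has logarithmic measure at most $1$. These sets increase with $t$, and $R$ does not depend on $t$. Hence
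\[
\mathcal E_{y,\delta}=\{0<h<1:\ \ell(y;h)<[\mu(y)-7\delta]h\}
\]
has finite logarithmic measure.

Enumerate the rational pairs $(y_i,\delta_i)$. Choose $h_i>0$ so that $\mathcal E_{y_i,\delta_i}\cap(0,h_i)$ has logarithmic measure below $2^{-i}$, and let $\mathcal E$ be the union of these sets. As $h\to0$ outside $\mathcal E$, we have $\liminf\ell(y;h)/h\ge\mu(y)$ for every rational $y$, and trivially for $y=\ln q$. This bound is uniform in $y$, because $\ell$ is monotone and $\mu$ is continuous. Finally, $\ell_t\ge\ell$ for all $t$.
\end{proof}

The lemma also locates the unperturbed spectral radius when there are exact scars. Suppose that $U$ has normalized eigenvectors with $\braket{V}/N\to\mu(0)$, and put $u(z)=\rho_1/N$. For large $N$, first-order perturbation theory gives a slope of at least $\mu(0)-\delta$. Equations~\eqref{eq:horn} and \eqref{eq:first} give $u\le[\mu(0)+\delta]\re z$ on a half-disc whose radius $R$ is independent of $N$. So $|\rho_1/(Nh)-\mu(0)|\le15\delta$ for all $h<R/4$ outside an $N$-dependent set of logarithmic measure at most $1$.

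\subsection{Purification time}

\begin{corollary}\label{cor:entropy}
Let $h\to0$ outside $\mathcal E$, with $ht\to\tau\in(0,\infty)$. For $n\ne1$,
\begin{equation}\label{eq:renyi}
s_n(t)\to\frac{p(2n\tau)-n\,p(2\tau)}{1-n}.
\end{equation}
If $p$ is differentiable at $2\tau$, then $s_1(t)\to p(2\tau)-2\tau p'(2\tau)$.
\end{corollary}

\begin{proof}
Equations~\eqref{eq:phi} and \eqref{eq:main} give $\phi_n\to p(2n\tau)$. The case $n=1$ follows from the monotonicity of $S_n$ in $n$.
\end{proof}

These are the entropies of a thermal state at inverse temperature $2ht$, with equilibrium restricted to invariant states. Let
\begin{equation}
y_0=\max\{s(\omega):\ \omega\in\mathcal I,\ \omega(v)=\mu(0)\}.
\end{equation}

\begin{corollary}[Stability criterion]\label{cor:criterion}
The following are equivalent.

(i) No invariant state has $\omega(v)>0$.

(ii) $\ell(0;h)=o(h)$ as $h\to0$.

(iii) For every $\tau>0$ and $n>0$, $s_n(t)\to\ln q$ as $h\to0$ with $ht\to\tau$.

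If they fail, then $y_0<\ln q$, the limit in Eq.~\eqref{eq:renyi} tends to $y_0$ as $\tau\to\infty$, and for every $n>0$
\begin{equation}\label{eq:late}
\limsup_{h\to0,\ h\notin\mathcal E}\ \limsup_{t\to\infty}\,s_n(t)\le y_0 .
\end{equation}
\end{corollary}

\begin{proof}
If (i) holds, then $\mu\equiv0$. The upper bound in Theorem~\ref{thm:weak} and $\ell_t\ge0$ give (ii). With Eq.~\eqref{eq:phi} they also give (iii).

If (i) fails, then $\mu(0)>0$, so (ii) fails by Theorem~\ref{thm:weak}. The maximally mixed state is not a maximizer of $\omega(v)$, so $y_0<\ln q$. As $\beta\to\infty$ we have $p(\beta)-\beta\mu(0)\to y_0$. Hence the limit in Eq.~\eqref{eq:renyi} tends to $y_0$, and (iii) fails. For $y>y_0$ we have $\mu(y)<\mu(0)$, so $y_*(h)<y$ for small $h\notin\mathcal E$. Theorem~\ref{thm:spectrum}(c) then gives Eq.~\eqref{eq:late}.
\end{proof}

We call the circuit \emph{stable} against $v$ when these conditions hold. By Eq.~\eqref{eq:late}, stability is necessary for a mixed phase whose entropy density approaches $\ln q$ in the unitary limit.

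The translates of any local operator commute once the unit cell is enlarged. If enlarged cells are allowed, a circuit is therefore stable against every field exactly when the maximally mixed state is its only spatially periodic stationary state. In the other direction, one product eigenstate of positive magnetization makes a circuit unstable, however its other eigenstates behave.

\section{Unstable and stable circuits}\label{sec:examples}

\subsection{Sudden purification}\label{sec:cnot}

Consider a qubit chain in which a CNOT gate with control $x+1$ and target $x$ acts first for all even $x$ and then for all odd $x$ \cite{GZ}. In this subsection densities are quoted per qubit. Appendix~\ref{app:cnot} proves the following.

\begin{proposition}\label{prop:cnot}
In the CNOT circuit, the infinite-temperature correlation of two traceless local operators vanishes at all but finitely many space-time separations. Every invariant state satisfies
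\begin{equation}\label{eq:rigid}
\max\{\omega(X),\omega(Z)\}\le1-s(\omega)/\ln2 .
\end{equation}
\end{proposition}

The first statement excludes conserved local densities. However, the product states polarized along $+Z$ and along $+X$ are invariant. Mixing them with the maximally mixed state saturates Eq.~\eqref{eq:rigid}.

For $v=Z$ we obtain $\mu(y)=1-y/\ln2$ and $p(\beta)=\max\{\ln2,\beta\}$ for $\beta\ge0$. Corollary~\ref{cor:entropy} gives
\begin{equation}
s_1(t)\to\begin{cases}\ln2,&2\tau<\ln2,\\[2pt]0,&2\tau>\ln2.\end{cases}
\end{equation}
The entropy density is unaffected until $t\simeq(\ln2)/2h$ and then vanishes all at once. Here the operators $U^jVU^{-j}$ commute, so $\ell_t=h\mu_t$ and no exceptional set is needed.

For $v=aX+bZ$ with $a,b>0$ these operators do not commute, and the field preserves neither product state. Now $\mu(y)/(1-y/\ln2)$ lies between $\max\{a,b\}$ and $a+b$. So $p(\beta)=\ln2$ precisely on an interval $0\le\beta\le2\tau_c$, with
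\begin{equation}
\frac{\ln2}{a+b}\le2\tau_c\le\frac{\ln2}{\max\{a,b\}} .
\end{equation}
In the limit of Corollary~\ref{cor:entropy}, $s_1\to\ln2$ for $\tau<\tau_c$. For $\tau>\tau_c$, choose $n<1$ with $n\tau>\tau_c$. Every maximizer of $y+2n\tau\mu(y)$ is then less than $\ln2$, so $\limsup s_1<\ln2$ by Eq.~\eqref{eq:trial}. The onset of purification remains sharp.

\subsection{A kicked Ising chain}

Theorem~\ref{thm:weak} can also be read in reverse, since a bound on the spectral edge constrains all invariant states. Take the self-dual kicked Ising chain \cite{Akila,BKP}
\begin{equation}
U=\prod_x\mathsf H_x\prod_x\mathrm{CZ}_{x,x+1}\prod_xe^{i\theta Z_x},
\end{equation}
where $\mathsf H$ is the Hadamard gate, and let $v=Y$. The calculation below is an instance of space-time duality \cite{Akila,IK,LG}.

\begin{proposition}
For all real $\theta$ and $h$, $\ell(0;h)=\frac12\ln\cosh2h$. The chain is stable against both $Y$ and $-Y$.
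\end{proposition}

\begin{proof}
All entries of $e^{hY}\mathsf H$ have modulus $(\frac12\cosh2h)^{1/2}$. Expand a matrix element of $T^t$ in the $Z$ basis and contract it along space. In each of the $t-1$ summed rows, the CZ weight $(-1)^{bb'}$ is $\sqrt2\,\mathsf H_{bb'}$. The matrix element therefore has modulus
\[
(\cosh2h)^{Nt/2}\,2^{-N/2}\,\Big|\Tr\prod_x\tilde U_x\Big| .
\]
Each $\tilde U_x$ is a unitary on $t-1$ qubits that depends only on the initial and final bits at $x$.

The trace has modulus at most $2^{t-1}$, and $\|T^t\|$ is at most $2^N$ times the largest modulus of an entry. For uniform boundary bits the trace is $\Tr\tilde U^N$, whose modulus is at least $1$ for infinitely many $N$. Since the limit $\ell_t(0)$ exists, it is within $(\ln2)/2t$ of $\frac12\ln\cosh2h$. Now let $t\to\infty$ and apply Corollary~\ref{cor:criterion}.
\end{proof}

On the scale $N$, the regularized outer radius of this local circuit is the same as in the Haar model. Every invariant state has $\omega(Y)=0$.

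\section{Discussion}\label{sec:discussion}

The leading response of a local circuit to weak non-unitarity is fixed by its most atypical stationary states. Infinite-temperature correlations can miss these states entirely, but repeated amplification finds them. Equation~\eqref{eq:mu} is a quantum counterpart of the maximization problems of ergodic optimization \cite{Jenkinson}. By Proposition~\ref{prop:slope}, $\mu(0)=\lim_t\lim_N\kappa_1(t)/N$. Stability against both $v$ and $-v$ thus means that the time-averaged magnetization relaxes to zero from every initial state, at a rate independent of the large system size.

The theorems also clarify the non-commutation of limits noted in Ref.~\cite{WAG}. Sending $h\to0$ at fixed $N$ probes the eigenvectors of one finite circuit. Sending $N\to\infty$ first probes all invariant states of the infinite one. After that, the limits $h\to0$ and $t\to\infty$ commute at first order in $h$, outside $\mathcal E$.

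For tensor networks, $\ell(0;z)$ is the growth rate of the norm of the contracted network per unit volume. It is nonnegative, and in a stable circuit it is $o(h)$. By Harnack's inequality it cannot be harmonic on a half-disc at the origin unless it vanishes there identically. So either the free energy of such a network is trivial near the unitary point, or it has singularities in the complex field plane arbitrarily close to that point.

Three limitations should be kept in mind. First, the general lower bound on eigenvalues uses the perturbation $e^{-cN}G$, and the edge is resolved only to $o(N)$. We do not bound the leading gap. Second, we do not know whether the exceptional set $\mathcal E$ can be removed. Third, in the stable case we prove that the entropy density stays near $\ln q$ for times much longer than $1/h$, but not for all times. It is natural to conjecture that a circuit which is stable against every field has a mixed phase for all sufficiently weak fields. Deciding this would require control of the growth rates beyond first order in $h$.

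\appendix

\section{Thermodynamic limit}\label{app:limit}

Here we prove Propositions~\ref{prop:limit} and \ref{prop:slope}. Fix $t$, and write $C_t$ for constants that depend only on $t$, $U$ and $v$. With $v_x(j)=U^jv_xU^{-j}$,
\begin{equation}
T^tU^{-t}=\prod_xe^{zv_x(0)}\cdots\prod_xe^{zv_x(t-1)} .
\end{equation}
This is a product of $t$ layers, each made of commuting factors of range at most $C_t$. Every factor, and its inverse, has norm at most $e^{\|v\||\re z|}$.

\subsection{Cutting into cubes}

Deleting a factor $f$ from a product $P=P'fP''$ multiplies $P$ on the left by $P'f^{-1}P'^{-1}$. When a local operator is conjugated by a layer, only the factors overlapping its support survive. Hence $P'f^{-1}P'^{-1}$ is a product of at most $C_t$ factors and inverse factors. The deletion changes the logarithm of each ordered singular value by at most $C_t|\re z|$. The same bound applies after earlier deletions.

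Pack $n_B=\lfloor L/B\rfloor^d$ cubes of side $B$ into the torus, and delete each factor that is not supported within one cube. At most $C_tN(1/B+B/L)$ factors are removed. What remains is $A_B^{\otimes n_B}\otimes1$, where $A_B$ acts on one cube and is independent of $L$. If $\sigma_k^B$ are the logarithms of its ordered singular values, then
\begin{equation}\label{eq:cut}
|\sigma_k(t)-\sigma^B_k|\le C_t\,|\re z|\,N\,(1/B+B/L).
\end{equation}

Each $\sigma^B_k$ is a sum of $n_B$ logarithms $\alpha_i$ of singular values of $A_B$. There are only polynomially many possible empirical distributions $\pi$ of the indices $i$. Each occurs $e^{n_BS(\pi)+o(N)}$ times, where $S$ is the Shannon entropy. For $k\doteq e^{Ny}$ it follows that
\begin{equation}
\frac{\sigma^B_k}{N}\to\frac1{B^d}\max\Big\{\sum_i\pi_i\alpha_i:\ S(\pi)\ge B^dy\Big\}.
\end{equation}
The right side is continuous in $z$. It is continuous, concave and non-increasing in $y\in[0,\ln q]$. By Eq.~\eqref{eq:cut} these functions converge as $B\to\infty$, uniformly in $y$ and locally uniformly in $z$, and their limit is $\lim_N\sigma_k(t)/N$.

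Put $k'=\lceil k/N\rceil\doteq e^{Ny}$. Since every $\sigma_j(t)$ is $O(N)$,
\[
\sigma_k(t)\le M_k(T^t)\le\sigma_{k'}(t)+O(1),
\]
so $M_k(T^t)/N$ has the same limit. These functions of $z$ are subharmonic and locally bounded uniformly in $N$. By dominated convergence their continuous limit is subharmonic. This proves Proposition~\ref{prop:limit}.

\subsection{Slope at the origin}

Let $K_B$ be the sum of the operators $v_x(j)$ retained in one cube. Since $A_B$ is unitary for imaginary $z$,
\[
A_B^\dagger A_B=1+2\re z\,[K_B+O(|z|)] .
\]
The $\alpha_i$ are therefore $\re z$ times the eigenvalues of $K_B$, up to $O(|z||\re z|)$. The sum of $K_B$ over the cubes differs from $t\bar V_t$ only by the deleted terms. For $\re z>0$ and $|z|\le1$, Eq.~\eqref{eq:cut} gives
\begin{equation}\label{eq:first}
\frac1N\Big|\frac{\sigma_k(t)}{t\re z}-\kappa_k(t)\Big|\le C_t\Big(\frac1B+\frac BL\Big)+C_{t,B}|z| .
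\end{equation}
Let $L\to\infty$, then $z\to0$, then $B\to\infty$. This shows that $\mu_t$ exists and is the uniform limit of $\ell_t/\re z$. In particular $\mu_t$ is continuous, concave and non-increasing.

\subsection{Variational formula}

Let $\bar v_t=t^{-1}\sum_{j<t}v_0(j)$. The Gibbs variational principle for finite-range interactions \cite{BR} states that
\[
\lim_N\frac1N\ln\Tr e^{\beta\bar V_t}=\max_\omega\,[\,s(\omega)+\beta\omega(\bar v_t)\,],
\]
where the maximum is over all translation-invariant states. For $\beta>0$ the left side equals $\max_y[y+\beta\mu_t(y)]$. A continuous, concave, non-increasing function is determined by this transform. Hence
\begin{equation}
\mu_t(y)=\max\{\omega(\bar v_t):\ s(\omega)\ge y\},
\end{equation}
again over translation-invariant states. Restricting to $\mathcal I$ gives $\mu_t\ge\mu$.

Conversely, take a maximizer, and let $\omega_t$ be its average over the first $t$ steps of the circuit. Then $\omega_t(v)=\mu_t(y)$. A finite-depth circuit changes the entropy of a cube by at most a constant times its surface, so it preserves $s$. Since $s$ is affine, $s(\omega_t)\ge y$. Every limit point of $\omega_t$ is invariant, and has entropy density at least $y$ by upper semicontinuity. Thus $\mu_t(y)\to\mu(y)$. The convergence is uniform because the functions are monotone and the limit is continuous. This proves Proposition~\ref{prop:slope}.

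\section{From singular values to eigenvalues}\label{app:eig}

\subsection{A quantitative Yamamoto theorem}

Write $x_+=\max\{x,0\}$.

\begin{lemma}\label{lem:yam}
Let $T$ be an invertible $D\times D$ matrix with $D\ge2$. Let $\epsilon>0$, $t\ge1$, $1\le k\le D$ and $r\in\mathbb R$. There is a unitary $W$ such that the eigenvalues $\lambda_i$ of $T+\epsilon W$ satisfy
\begin{equation}
\frac1k\sum_i(\ln|\lambda_i|-r)_+\ge\frac{M_k(T^t)+\ln(\epsilon/2D)}{t+1}-r .
\end{equation}
\end{lemma}

\begin{proof}
Rescaling $T$ and $\epsilon$ by $e^{-r}$ reduces the claim to $r=0$. Let $\oint$ denote the average over $|\lambda|=1$. By Jensen's formula,
\[
J(A)\equiv\sum_i(\ln|\lambda_i(A)|)_+=\oint\ln|\det(\lambda-A)| .
\]
Put $\eta=\epsilon/D$ and $\Det_\eta A=\prod_i\max\{a_i,\eta\}$, where the $a_i$ are the singular values of $A$.

\emph{Step 1.} For Haar random $W$ and any $A$,
\begin{equation}\label{eq:mahler}
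\mathbb E\ln|\det(A+\epsilon W)|\ge\ln\Det_\eta A .
\end{equation}
By invariance we may take $A=\mathrm{diag}(a_i)$ and multiply the columns of $W$ by independent uniform phases $w_i$. The determinant is then affine in each $w_i$. The coefficient of $\prod_{i\in I}w_i$ is $\epsilon^{|I|}\det W_{II}\prod_{i\notin I}a_i$. Applying Jensen's formula to one phase at a time shows that the mean of $\ln|\det|$ is at least the logarithm of the modulus of any one coefficient. We take $I=\{i:a_i<\eta\}$ and put $j=|I|$.

The variable $|\det W_{II}|^2$ is distributed as $|\det\Gamma_0|^2/\det(\Gamma^\dagger\Gamma)$, where $\Gamma$ is a $D\times j$ complex Gaussian matrix and $\Gamma_0$ is its top square block. With $\psi$ the digamma function, Gram--Schmidt orthogonalization gives
\begin{align*}
\mathbb E\ln|\det W_{II}|^2&=\sum_{i=1}^j[\psi(i)-\psi(D-j+i)]\\
&\ge j[\psi(1)-\psi(D)]\ge-2j\ln D .
\end{align*}
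This proves Eq.~\eqref{eq:mahler}. Averaging it over $\lambda$ yields
\begin{equation}\label{eq:stepone}
\mathbb E\,J(T+\epsilon W)\ge\oint\ln\Det_\eta(\lambda-T).
\end{equation}

\emph{Step 2.} If $E$ has rank at most $k$ and $\|E\|\le\eta$, then
\begin{equation}\label{eq:rank}
|\det(A+E)|\le2^k\Det_\eta A .
\end{equation}
Indeed, write $A=A_\eta A'$, where $A_\eta$ has singular values $\max\{a_i,\eta\}$ and $\|A'\|\le1$. The matrix $A'+A_\eta^{-1}E$ has norm at most $2$, and at most $k$ of its singular values exceed $1$.

\emph{Step 3.} Let $\mathcal C$ be the tensor product of $T$ with the cyclic shift on $t+1$ points. It is unitarily equivalent to the direct sum of the matrices $e^{2\pi ij/(t+1)}T$. Therefore
\[
\oint\ln\Det_\eta(\lambda-\mathcal C)=(t+1)\oint\ln\Det_\eta(\lambda-T).
\]
Write $T^t=\sum_ie^{\sigma_i}\ket{u_i}\bra{u'_i}$ for the singular value decomposition, and put $Q=\sum_{i\le k}\ket{u'_i}\bra{u_i}$. For $|w|=1$, replace one block $T$ of $\mathcal C$ by $T+\bar w\eta Q$. The resulting matrix has characteristic polynomial $\det[\lambda^{t+1}-(T+\bar w\eta Q)T^t]$. Equations~\eqref{eq:stepone} and \eqref{eq:rank}, and the invariance of $J$ under phases, give
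\[
(t+1)\,\mathbb E\,J(T+\epsilon W)\ge J(wT^{t+1}+\eta QT^t)-k\ln2 .
\]
The right side is subharmonic in $w\in\mathbb C$, so the inequality also holds at $w=0$. The nonzero eigenvalues of $\eta QT^t$ are $\eta e^{\sigma_i}$ with $i\le k$, so $J(\eta QT^t)\ge k[M_k(T^t)+\ln\eta]$. Some $W$ does at least as well as the average.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spectrum}(b)}

Fix $m\ge1$ and $c>2mh\|v\|$, and put $\epsilon=e^{-cN}$. Since $\|T^{\pm1}\|\le e^{Nh\|v\|}$, we have $\|(T+E)^mT^{-m}-1\|\to0$ uniformly for $\|E\|\le2\epsilon$. For all such $E$ and large $N$, Eq.~\eqref{eq:horn} gives
\begin{equation}
R_k(T+E)\le\bar R\equiv M_k(T^m)/m+1 ,
\end{equation}
and $\bar R/N\to\ell_m(y)$. The logarithms of all eigenvalue moduli of $T+E$ are $O(N)$.

Fix $t$. Apply Lemma~\ref{lem:yam} with $\epsilon_0=\epsilon/(4D^3)$ in place of $\epsilon$, with $k_1=N^2k$ in place of $k$, and with
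\[
r=\frac{M_{k_1}(T^t)+\ln(\epsilon_0/2D)}{t+1}-1 .
\]
Then $\sum_i(\ln|\lambda_i|-r)_+\ge N^2k$. Each term is $O(N)$, so for large $N$ at least $k$ terms are positive. Thus $R_k(T+\epsilon_0W)\ge r$, where
\[
\frac rN\to\frac{t\,\ell_t(y)-c-4\ln q}{t+1}.
\]

Consider the Hilbert--Schmidt ball of radius $\epsilon[1+1/(4D^2)]$ centered at $\epsilon_0W$. It contains the ball of radius $\epsilon$ about $0$ and lies inside the ball of radius $2\epsilon$. The real dimension is $2D^2$, so its volume is less than twice that of the smaller ball. On it, $\bar R-R_k(T+E)$ is a nonnegative superharmonic function of $E$. The mean value inequality gives
\[
\langle\bar R-R_k(\tilde T)\rangle\le2[\bar R-R_k(T+\epsilon_0W)]\le2(\bar R-r).
\]
Letting $N\to\infty$ and then $t\to\infty$, we find
\[
\limsup_N\big\langle|R_k(\tilde T)/N-\ell(y)|\big\rangle\le3[\ell_m(y)-\ell(y)] .
\]
We may take $m\to\infty$ as $c\to\infty$, so the right side tends to zero. The same argument applies with $Nk$ in place of $k$. Since $R_{Nk}(\tilde T)-O(1)\le\tilde\rho_k\le R_k(\tilde T)$, the result follows. \qed

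\section{Invariant states of the CNOT circuit}\label{app:cnot}

The circuit permutes the $Z$ basis. Let $\eta^x_j=\pm1$ be the spin at site $x$ after $j\in\mathbb Z$ periods, and define $(F\eta)_j=\eta_j\eta_{j+1}$. The update rule says that $\eta^{x+1}=F\eta^x$ for even $x$, and that $\eta^{x+1}_{j+1}=(F\eta^x)_j$ for odd $x$. In particular, the spins on $n$ consecutive sites starting at $x$ are determined by $n+O(1)$ consecutive entries of the history $\eta^x$.

The next lemma is in the spirit of known rigidity results for linear cellular automata \cite{HMM}. We write $s(\nu)$ for the entropy rate of a stationary process and $S(\cdot|\cdot)$ for conditional entropy.

\begin{lemma}\label{lem:rigid}
If a probability measure $\nu$ on $\{\pm1\}^{\mathbb Z}$ is invariant under the shift and under $F$, then $s(\nu)+\nu(\eta_0)\ln2\le\ln2$.
\end{lemma}

\begin{proof}
By compactness and upper semicontinuity we may assume that $\nu$ maximizes the left side. Since $(F^2\eta)_j=\eta_j\eta_{j+2}$, the law $\nu'$ of $(\eta_{2j})_j$ is also invariant under both maps, and it has the same mean. Moreover
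\begin{align*}
s(\nu')&=S(\eta_0|\eta_2,\eta_4,\dots)\ge S(\eta_0|\eta_{\ge2})\\
&\ge S(\eta_0|\eta_{\ge1})=s(\nu).
\end{align*}
Maximality forces equality. Hence $f(\eta)=\mathbb E[\eta_0|\eta_{\ge1}]$ is almost surely a function of $\eta_{\ge2}$.

By $F$-invariance, $f(F\eta)$ is the conditional expectation of $\eta_0\eta_1$ given $(F\eta)_{\ge1}$. It is therefore also the conditional expectation of $f(\eta)\eta_1$. The variables $f(F\eta)$ and $f(\eta)\eta_1$ have the same $L^2$ norm, so they are equal. Both $f(F\eta)$ and $f(\eta)$ are functions of $\eta_{\ge2}$. On the event $f\ne0$, then, $\eta_1$ is determined by $\eta_{\ge2}$. It follows that $s(\nu)=S(\eta_1|\eta_{\ge2})\le\nu(f=0)\ln2$, while $\nu(\eta_0)=\nu(f)\le\nu(f\ne0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cnot}]
An invariant state $\omega$ induces a law for the histories. Let $\nu$ be the average of the laws of $\eta^0$ and $\eta^1$. It is invariant under the shift and under $F$, and its mean is $\omega(Z)$. Measuring in the $Z$ basis cannot decrease entropy, and each history determines the spins to its right as described above. Hence $s(\omega)\le s(\nu)$, and Lemma~\ref{lem:rigid} gives the bound on $\omega(Z)$. Hadamard gates on all sites, combined with the reflection $x\mapsto1-x$, preserve the circuit and exchange $X$ with $Z$. This gives the bound on $\omega(X)$.

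For the maximally mixed state the same entropy bound shows that each history is uniformly distributed. Take an even site $x$ to the left of a nontrivial string of $Z$ operators. The string is then a unique nonempty product of entries $\eta^x_j$, which we encode as a nonzero Laurent polynomial in $w$ over $\mathbb F_2$. Translating the string by $2i\ge0$ sites and by $j$ periods multiplies this polynomial by $(1+w)^{2i}w^{j-i}$. Distinct space-time translates of the string are therefore distinct. The same holds for strings of $X$ operators by symmetry. The $X$ and $Z$ parts of a Pauli string evolve separately, so two nontrivial Pauli strings are correlated at no more than one separation. A traceless local operator is a finite sum of such strings.
\end{proof}

\end{document}
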